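# Iterated censoring in the normal mixture model: robustness without convergence

Claude

*Autonomous unpublished manuscript*

**Summary.** Cuesta-Albertos, Matrán and Mayo-Iscar estimate a normal mixture by treating the data outside a window as censored, maximizing the likelihood, and redrawing the window from the fit. We ask what happens if this is repeated indefinitely. Censored outliers inflate each fit, so the windows might grow until they absorb the outliers. On the line they can: for one component, symmetric data and 5% trimming, the critical fraction of outliers is 17.9%.

In dimension $d\ge2$ they cannot, provided that the likelihood is maximized globally and the initial region is kept in every window. For one component and any distribution of the data, all the iterates stay within a constant factor of the initial estimate. The constant involves only $d$, the trimming level, and the mass and standardized radius of the initial region. For $k$ components and a clean sample in general position, the iterates stay in a compact set independent of the positions of the outliers, if the initial region remains bounded and contains few of them.

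The iteration need not settle, however. For one component, no fit reproduces its own ellipsoid once the censored fraction exceeds an explicit threshold, 11.8% in the plane at 5% trimming. This extends to mixtures with little overlap and inactive restrictions.

*Keywords:* Multivariate normal mixture model, censored maximum likelihood, impartial restrictions, reweighting, breakdown point, EM algorithm, symmetry breaking.

## 1. Introduction

A robust but inefficient estimate is commonly improved by using it to select the reliable observations and estimating again. Cuesta-Albertos, Matrán and Mayo-Iscar [1], extending their work [2] on the elliptical model, developed this idea for the densities

$$f_\theta=\sum_{i=1}^k\pi_i g_{\phi_i},\qquad \phi_i=(\mu_i,\Sigma_i),$$

where $g_\phi$ is the density of the normal law $G_\phi$ on $\mathbb R^d$. They regard the observations outside a window as censored and maximize the resulting likelihood under data-driven restrictions. The fitted ellipsoids form the next window. Their breakdown result (Theorem 4.10 in [1]) concerns a fixed number of steps and the idealized configurations of Hennig [6]. They leave the choice of a stopping rule open.

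Does the robustness survive if one never stops? There is good reason for doubt. A rejected outlier has no effect on a reweighted covariance matrix, but a censored outlier is still counted. The fit must put probability outside the window to account for it. This enlarges the next window, which calls for a still larger fit.

The literature on related procedures does not settle the matter. A reweighting step preserves the breakdown point (Lopuhaä and Rousseeuw [8]). The same is true of finitely many steps of an M-estimator, although the bias of a scale estimate can grow considerably with their number (Rousseeuw and Croux [11]). Fully iterated monotone M-estimators of scatter have breakdown point at most $1/(d+1)$ (Maronna [10]). Johansen and Nielsen [7] control arbitrarily many iterations of the Huber-skip regression estimator, asymptotically under a reference model. Dotto et al. [5] study a finite sequence of reweighting steps in clustering. We know of no result on indefinite repetition of the censored step.

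We show that the answer depends on the dimension. When $d\ge2$, the cheapest way for a normal law to escape from a large window is to stretch along a single direction. The next window is then thin, and escaping from it is cheap. This prevents explosion, under the assumptions stated in Section 4.1. The same preference for unequal stretching also rules out fixed points when a moderate fraction of the data is censored.

Section 2 defines the iteration and Section 3 illustrates the mechanism. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2. Assumptions and description of the iteration

The data are described by a probability $P$ on $\mathbb R^d$, which may be an empirical distribution. For a bounded Borel set $A$, we write $|A|$ for its volume, and $\bar x_A$, $S_A$ for the mean and covariance matrix of $P(\cdot\mid A)$. The unit ball has volume $\omega_d$. We put $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$ and use $\preceq$ for the order of symmetric matrices. Weights are positive and covariance matrices are positive definite. Components may coincide, so that maxima are attained.

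### 2.1. The censored likelihood and its restrictions

Let $P_\theta$ be the law with density $f_\theta$. The censored log-likelihood on a window $A$ is

$$\ell_A(\theta)=\int_A\log f_\theta\,dP+P(A^c)\log P_\theta(A^c).$$

The procedure starts from a bounded region $B$, obtained in [1] from the trimmed $k$-means. With $\tau_i=\pi_ig_{\phi_i}/f_\theta$ and a fixed $0<u<1/k$, the *impartial restrictions* of [1] are

$$\int_B\tau_i\,dP\ge uP(B),\qquad i=1,\dots,k.\tag{1}$$

They impose nothing when $k=1$.

### 2.2. Plain and anchored iterations

Given a trimming level $\alpha\in(0,1)$, define $c$ by $\Pr(\chi_d^2>c)=\alpha$, and put

$$E_i(\theta)=\{x:\|x-\mu_i\|_{\Sigma_i}^2\le c\},\qquad E(\theta)=\bigcup_iE_i(\theta).$$

Set $A_1=B$, and let $\theta^m$ be any global maximizer of $\ell_{A_m}$ subject to (1). The next window is

$$A_{m+1}=E(\theta^m)\quad\text{(plain iteration)},\qquad A_{m+1}=B\cup E(\theta^m)\quad\text{(anchored iteration)}.$$

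The plain iteration is that of [1]. Anchoring is our addition, and it changes nothing while the ellipsoids cover $B$. We allow $B$ to be a finite set of observations, which are then simply never censored.

Some such precaution is needed. Let $k=1$ and $c>d$, and let $P$ put mass $\epsilon>1-d/c$ at the origin and the rest uniformly on a sphere around it. A window containing all the data is followed by one containing only the origin, on which the likelihood is unbounded.

In [1] the level decreases gradually to its final value. Theorems 4.2 and 4.3 hold, with the same proofs, for any levels $\alpha_m\ge\alpha$. Elsewhere the level is constant.

Two numbers will govern the iteration. For a standard normal vector $Z$, let $\kappa=\mathbb E[\|Z\|^2\mid\|Z\|^2>c]$ and

$$q_1=\frac d\kappa=\frac{\alpha}{\Pr(\chi^2_{d+2}>c)},\qquad q_2=\frac{d(d+2)}{\mathbb E[\|Z\|^4\mid\|Z\|^2>c]}=\frac{\alpha}{\Pr(\chi^2_{d+4}>c)}.\tag{2}$$

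They satisfy $\alpha<q_2<q_1$.

## 3. The iteration in action

In both examples $k=1$.

**Example 3.1.** Suppose that, instead of maximizing, we take one step of the EM algorithm [4] from $\theta^m$ on the window $E(\theta^m)$. The step replaces the censored mass $q$ by the current normal law conditioned to lie outside its own ellipsoid. This conditional law has covariance matrix $(\kappa/d)\Sigma^m$. Hence

$$\Sigma^{m+1}\succeq(q/q_1)\,\Sigma^m .$$

If distant outliers make up a fraction greater than $q_1$, the fits grow geometrically until the outliers are reached. This is the expected explosion, and it occurs in every dimension. •

**Example 3.2.** Now maximize globally, with $d\ge2$. Let the window be a centred ball of large radius $\rho$, let the data inside it have mean $0$ and covariance matrix $I$, and fix the censored fraction $q\in(0,1)$.

The likelihood equation (7) below gives $\operatorname{tr}\Sigma+\|\mu\|^2\ge q\rho^2$. Proposition 4.1 gives $\Sigma\succeq(1-q)(I+\mu\mu^T)$ and $\det\Sigma=O(\rho^2)$. Thus one eigenvalue of $\Sigma$ has order $\rho^2$ and all the others remain bounded, even if $P$ is spherically symmetric. The volume of the window falls from order $\rho^d$ to order $\rho$. •

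TABLE 3.1. *The thresholds (2) for $\alpha=0.05$.*

| $d$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $q_1$ (explosion in Example 3.1) | .179 | .250 | .369 | .469 |
| $q_2$ (no fixed point, Theorem 4.5) | not applicable | .118 | .185 | .259 |

## 4. Theoretical framework

The basic estimate holds for windows of any shape.

**Proposition 4.1.** *Let $k=1$ and let $A$ be a bounded Borel set with $a=P(A)>0$ and $S_A$ nonsingular. Then $\ell_A$ attains its maximum, and every maximizer $(\mu,\Sigma)$ satisfies*

$$\Sigma\succeq\int_A(x-\mu)(x-\mu)^T\,dP,\tag{3}$$

$$\det\Sigma\le e^d\,4^{1/a}\left\{\det S_A+4\,(|A|/\omega_d)^{2/d}(\det S_A)^{1-1/d}\right\}.\tag{4}$$

For $d\ge2$, the volume of the new ellipsoid is therefore controlled by a weighted geometric mean of the volume of the window and the volume occupied by the data inside it. For $d=1$ the second of these has weight zero.

### 4.1. Robustness over all steps

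**Theorem 4.2 (One component).** *Let $k=1$, $d\ge2$ and $p>0$, and let $P$ be any probability on $\mathbb R^d$.*

*(a) In the plain iteration, let $B$ be convex. If $P(A_j)\ge p$ and $S_{A_j}$ is nonsingular for $j\le m$, then $|A_{m+1}|\le C|B|$, where $C$ depends only on $d,\alpha,p$.*

*(b) Assume that $P(B)\ge p$, that $S_B$ is nonsingular, and that $\|x-\bar x_B\|_{S_B}\le b$ on $B$. Then the anchored iteration is defined at every step, and*

$$p\,S_B\preceq\Sigma^m\preceq C\,S_B,\qquad\|\mu^m-\bar x_B\|_{S_B}\le C\qquad\text{for all }m,$$

*where $C$ depends only on $d,\alpha,p,b$.*

No contamination model or sample size appears in this statement. The data outside $B$ may be placed at any distances, including in a ladder designed to draw the windows outwards.

For a finite set $B$ of points from a sample of size $n$, one can take $b=\sqrt n$. The whole anchored sequence thus inherits the breakdown point of $(\bar x_B,S_B)$. In particular, let $B$ consist of the $\lfloor(n+d+1)/2\rfloor$ points selected by the minimum covariance determinant. At samples in general position the sequence then has replacement breakdown point $\lfloor(n-d+1)/2\rfloor/n$, the largest possible for affine equivariant estimators of scatter (see [3], [8]).

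Theorem 4.2 also covers a computable procedure. Its proof uses only (3) and a comparison with one elongated normal law, constructed in the proof of Proposition 4.1. It therefore applies if, in each window, we run any positive number of EM steps from that law. When the window is an ellipsoid up to a null set, the direction of elongation can be taken as its shortest axis, in coordinates that standardize $P(\cdot\mid A)$.

For mixtures the restrictions (1) may be active, so the components cannot be optimized separately. The conclusion nevertheless survives in finite samples. A set is in *general position* if no hyperplane contains $d+1$ of its points.

**Theorem 4.3 (Mixtures).** *Let $d\ge2$ and $k\ge1$, and fix a finite set $\mathcal X$ in general position. Let $P$ be the empirical distribution of $n$ observations, of which some are distinct points of $\mathcal X$ and the others are arbitrary outliers. Suppose that $B$ lies in the centred ball of radius $R_0$ and contains $N$ observations, fewer than $uN-d$ of them outliers.*

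*Then the anchored iteration is defined at every step, and*

$$\pi_i^m\ge C^{-1},\qquad\|\mu_i^m\|\le C,\qquad C^{-1}I\preceq\Sigma_i^m\preceq CI\qquad\text{for all }i,m,$$

*where $C$ depends only on $\mathcal X,n,k,u,\alpha,R_0$.*

The clean data need not be well clustered, and there is no condition on the outliers outside $B$.

### 4.2. The exceptional dimension

**Theorem 4.4.** *Let $d=k=1$, let $P$ be symmetric about $0$, and let $B=[-L_1,L_1]$ satisfy $P(B\setminus\{0\})>0$. The anchored iteration has $\mu^m=0$ and windows $[-L_m,L_m]$. Fix $L\ge L_1$ and $q\in(0,1)$.*

*(a) If $P(|x|>L)\ge q>q_1$, then $L_{m+1}\ge\lambda L_m$ whenever $L_m\le L$, where $\lambda>1$ depends only on $\alpha,q$.*

*(b) If $P(|x|>L)\le q<q_1$, then $L_m\le CL$ for all $m$, where $C$ depends only on $\alpha,q,P(B)$.*

Thus a fraction of outliers above $q_1$ is eventually reached, however far away it lies. The assumption $d\ge2$ cannot be dropped from Section 4.1.

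### 4.3. Failure of convergence

**Theorem 4.5.** *Let $d\ge2$.*

*(a) For each $q>q_2$ there is $\delta=\delta(d,\alpha,q)>0$ with the following property. For any $k$ and $P$, if $A$ is bounded, $P(A^c)\ge q$, and $\theta$ is an unrestricted local maximizer of $\ell_A$, then*

$$\sum_i\pi_iG_{\phi_i}\big(A\,\triangle\,E_i(\theta)\big)\ge\delta.\tag{5}$$

*(b) The threshold is sharp for local maxima. For $k=1$ and each $q\in[\alpha,q_2)$, there are $P$ and $\theta$ such that $P(E(\theta)^c)=q$ and $\theta$ is a strict local maximizer of $\ell_{E(\theta)}$.*

**Corollary 4.6.** *Let $d\ge2$, and suppose that the iteration is defined at every step and $P(A_m^c)\ge q>q_2$ for all $m$.*

*(a) Let $k=1$, and let the iteration be plain, or anchored with $|B|=0$. The total variation distance between any two consecutive fits is at least a positive constant depending only on $d,\alpha,q$.*

*(b) For any $k$, the sequence cannot converge to a $\theta$ that satisfies (1) strictly and has $\sum_i\pi_iG_{\phi_i}(A(\theta)\setminus E_i(\theta))<\delta$. Here $A(\theta)$ is the window generated by $\theta$.*

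Under Theorem 4.2(b) or Theorem 4.3, the assumption on $P(A_m^c)$ holds as soon as a fraction $q$ of the data is far enough away. For example, fit one component in the plane with $\alpha=0.05$, anchoring at a finite set, and let 12% of the data be sufficiently distant outliers. The fits stay in a compact set, never include an outlier, and move by at least a fixed amount at every step.

## 5. Discussion

Robustness and convergence come apart for this procedure. In dimension at least two, repeating the anchored step does not destroy the robustness of the initial region. Yet a rule that stops when successive fits are close may never be triggered. A strongly elongated fit may also reflect only the number of censored points, since their directions never enter the likelihood.

The results have several limitations. The bounds of Section 4.1 are very large and should be read qualitatively. For $k\ge2$ they concern global maximizers and depend on the sample size and the clean data. Example 3.1 shows that the way in which the likelihood is optimized matters. We have not treated asymmetric data on the line, and we do not claim convergence below $q_2$. We also do not know whether the bounded, non-convergent sequences approach periodic ones.

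## 6. Appendix

For $k=1$, let $G$ be a normal law with density $g$ and let $h$ be a polynomial of degree at most two. Along the normal densities proportional to $ge^{sh}$, the function $\ell_A$ equals, up to a constant,

$$s\int_Ah\,dP+P(A^c)\log\mathbb E_G[e^{sh};A^c]-\log\mathbb E_Ge^{sh}.\tag{6}$$

A stationary point is therefore characterized by

$$\int_Ah\,dP+P(A^c)\,\mathbb E_G[h\mid A^c]=\mathbb E_Gh\qquad\text{for all such }h.\tag{7}$$

PROOF OF PROPOSITION 4.1.- The first term of $\ell_A$ tends to $-\infty$ as the parameter leaves compact sets, because $S_A$ is nonsingular. The second is continuous and nonpositive. Hence a maximizer exists. Taking $h=\langle\xi,x-\mu\rangle^2$ in (7) gives (3).

By affine equivariance, assume $\bar x_A=0$ and $S_A=I$, and define $\rho$ by $\omega_d\rho^d=|A|$. We claim that $N(0,I+4\rho^2vv^T)$ gives $A$ probability at most $1/2$ for some unit vector $v$. This is clear if $\rho=0$.

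Otherwise, take independent $Z\sim N(0,I)$, $\zeta\sim N(0,1)$ and $v$ uniform on the sphere. The vector $2\rho\zeta v$ has a radially decreasing density. Among sets of volume $|A|$, its law therefore gives the greatest mass to the centred ball. Conditioning on $Z$,

$$\Pr(Z+2\rho\zeta v\in A)\le\Pr(|\zeta|\le1/2)<1/2,$$

and the claim follows by fixing a suitable $v$.

This elongated law has censored log-likelihood at least

$$-\tfrac a2\{d\log2\pi+\log(1+4\rho^2)+d\}-\log2.$$

On the other hand, $\ell_A(\mu,\Sigma)\le-\frac a2\{d\log2\pi+\log\det\Sigma\}$. Thus a maximizer has $\det\Sigma\le e^d4^{1/a}(1+4\rho^2)$, which is (4) in the original coordinates. •

**Lemma 6.1.** *Let $\Delta\ge0$ be a random variable and put $\psi(V)=\mathbb E[(\Delta/V)^2;\Delta\le V]$. For all $V_0,\epsilon>0$ there is $V\in[V_0,V_0e^{1/\epsilon}]$ with $\psi(V)\le\epsilon$.*

PROOF.- By Fubini's theorem, $\int_0^\infty\psi(V)\,dV/V=\frac12\Pr(\Delta>0)\le\frac12$. •

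PROOF OF THEOREM 4.2.- Let $\Delta$ be the volume of the simplex spanned by independent points $X_0,\dots,X_d$ with law $P$, and define $\psi$ as in Lemma 6.1. We use the classical identity (see [13])

$$\mathbb E[\Delta^2\mid X_0,\dots,X_d\in A]=\frac{d+1}{d!}\det S_A.$$

It follows by expanding the squared determinant of the matrix with rows $(1,X_j^T)$.

Suppose that $P(A)\ge p$ and that $A$ lies in a convex set of volume at most $V$. Every simplex with vertices in $A$ has volume at most $V$, so

$$\det S_A\le d!\,p^{-d-1}V^2\psi(V).$$

Since $\psi\le1$, (4) shows that every maximizer of $\ell_A$ satisfies

$$\det\Sigma\le C_1V^2\psi(V)^{1-1/d},\qquad C_1=C_1(d,p).\tag{8}$$

(a) By (8), the next window has volume at most $C_2V\psi(V)^{(d-1)/(2d)}$, where $C_2=C_2(d,\alpha,p)$. Apply Lemma 6.1 with $V_0=|B|$ and $\epsilon=C_2^{-2d/(d-1)}$. For the resulting $V$, a window of volume at most $V$ is followed by another of volume at most $V$. Induction gives the claim with $C=e^{1/\epsilon}$.

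(b) Assume $\bar x_B=0$ and $S_B=I$. Every window contains $B$, so Proposition 4.1 applies at every step, and (3) gives

$$\Sigma^m\succeq p\,\{I+\mu^m(\mu^m)^T\}.\tag{9}$$

It follows that $\|x-\mu^m\|_{\Sigma^m}\le(b+1)/\sqrt p$ on $B$. Hence $A_{m+1}$ lies in the ellipsoid of $\theta^m$ with squared radius $\max\{c,(b+1)^2/p\}$.

Repeat the argument in (a) for these enclosing ellipsoids, starting from $V_0=\omega_db^d$. Together with (8), it bounds $\det\Sigma^m$ by a constant depending only on $d,\alpha,p,b$. Now (9) bounds the eigenvalues of $\Sigma^m$ on both sides, and also bounds $\mu^m$. •

We turn to Theorem 4.3. Fix $R\ge R_0$ and consider bounded windows $A\supset B$ in which all the observations have norm at most $R$. Until the end of that proof, $C$ denotes a constant, changing from line to line, that depends only on $\mathcal X,n,k,u,\alpha,R$. Write

$$a_i=\pi_ig_{\phi_i},\qquad H(\theta)=\sum_{x_t\in A}\log f_\theta(x_t),$$

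so that $n\ell_A\le H$. The next lemma is a quantitative form of the compactness argument in Propositions 4.4 and 4.5 of [1].

**Lemma 6.2.** *Suppose that $\theta$ satisfies (1) and $H(\theta)\ge-\Lambda$, with $\Lambda\ge1$. Then, for every $i$,*

$$\Sigma_i\succeq(C\Lambda)^{-1}I,\qquad\max\{\pi_i^{-1},\|\Sigma_i\|,\|\mu_i\|\}\le e^{C\Lambda},$$

*and some observation $x^{(i)}\in B$ has $\|x^{(i)}-\mu_i\|^2_{\Sigma_i}\le C\Lambda$.*

PROOF.- Let $r$ be the number of outliers in $B$. The values of $\tau_i$ at the clean points of $B$ sum to at least $uN-r>d$. Hence $\tau_i\ge\beta:=(uN-r-d)/N$ at $d+1$ of them. As $N$ and $r$ take finitely many values, $\beta\ge1/C$. By general position there is $\eta=\eta(\mathcal X)>0$ such that, for any hyperplane, one of these points is at distance at least $\eta$ from it.

Let $\lambda$ be the minimum of $1$ and all eigenvalues of all the $\Sigma_i$. Then $f_\theta\le\lambda^{-d/2}$. If $\lambda<1$ is an eigenvalue of $\Sigma_i$, one of the points just found has

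$$f_\theta\le a_i/\beta\le\beta^{-1}\lambda^{-d/2}e^{-\eta^2/(2\lambda)}.$$

Consequently $-\Lambda\le\frac{nd}2\log(1/\lambda)+\log(1/\beta)-\eta^2/(2\lambda)$, which gives $1/\lambda\le C\Lambda$.

It follows that $f_\theta\le(C\Lambda)^{d/2}$, and hence that $f_\theta(x_t)\ge e^{-C\Lambda}$ at every observation in $A$. Choose $x^{(i)}\in B$ with $\tau_i(x^{(i)})\ge\beta$. Then $a_i(x^{(i)})\ge e^{-C\Lambda}$, so

$$\log(1/\pi_i)+\tfrac12\log\det\Sigma_i+\tfrac12\|x^{(i)}-\mu_i\|_{\Sigma_i}^2\le C\Lambda.$$

The lower bound on the eigenvalues now yields the remaining assertions. •

The restrictions define a closed set, which contains every mixture of $k$ identical components with equal weights. Lemma 6.2 therefore shows that a restricted maximizer exists.

We shall compare it with a mixture obtained by raising its components to the power $2/3$. This may violate (1). The next lemma repairs the violation by a bounded change of weights, using the convex function familiar from matrix scaling (compare [12]).

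**Lemma 6.3.** *Let $0<\nu<N/k$. Let $a_{ti},b_{ti}$, for $t\le N$ and $i\le k$, be positive numbers such that*

$$\sum_t\frac{a_{ti}}{\sum_ja_{tj}}\ge\nu\quad\text{for all }i,\qquad D^{-1}\le\frac{b_{ti}}{a_{ti}^{2/3}}\le D.$$

*Then there are $y_i\in[0,Y]$, with $Y$ depending only on $N,k,\nu,D$, such that*

$$N_i(y):=\sum_t\frac{e^{y_i}b_{ti}}{\sum_je^{y_j}b_{tj}}\ge\nu\quad\text{for all }i.$$

PROOF.- In this proof constants depend only on $N,k,\nu,D$. Minimize

$$\sum_t\log\sum_ie^{y_i}b_{ti}-\nu\sum_iy_i$$

over $y\in[0,\infty)^k$. A minimizer exists because $k\nu<N$. It satisfies $N_i(y)\ge\nu$, with equality when $y_i>0$. Since $\sum_iN_i(y)=N$, some $y_j$ is zero.

Suppose that $\max_iy_i>kM$. There is then a nonempty proper set $U$ of indices with $y_i\ge y_j+M$ for $i\in U$ and $j\notin U$. We show that this is impossible for large $M$. Put

$$z_t=\log\frac{\sum_{i\in U}a_{ti}}{\sum_{j\notin U}a_{tj}},$$

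and define $z'_t$ in the same way from $e^{y_i}b_{ti}$. With $\sigma(z)=(1+e^{-z})^{-1}$ and $h=\nu\cdot\#U<N$, we have

$$\sum_t\sigma(z_t)\ge h=\sum_t\sigma(z_t'),\qquad z_t'\ge\zeta_t:=\tfrac23z_t+M-C_3,\tag{10}$$

where $C_3=\log(kD^2)$. Order the indices so that $z_1\ge\dots\ge z_N$, and let $J=\lceil h\rceil$. Then $\sigma(z_J)\ge(h-J+1)/N$, so $z_J\ge-C$.

If $h<J$, then $\sum_t\sigma(z'_t)\ge J\sigma(M-C)>h$ for large $M$, contradicting (10).

If $h=J$, the first inequality in (10) gives

$$\sigma(-z_J)\le\sum_{t>J}\sigma(z_t)\le Ne^{z_{J+1}}.$$

As $z_J\ge-C$, this implies $z_J+z_{J+1}\ge-C$. Both $\zeta_J$ and $\zeta_J+\zeta_{J+1}$ are therefore at least $M-C$. For large $M$,

$$\sum_t\sigma(z'_t)-J\ge\tfrac12\min\{1,e^{\zeta_{J+1}}\}-Je^{-\zeta_J}>0,$$

which again contradicts (10). •

Call a window *$w$-thin* if it is covered by $k+1$ slabs of half-width at most $\sqrt c\,w$.

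**Lemma 6.4.** *There is $w=w(R)\ge R_0/\sqrt c$ with the following property. If $A$ is $w$-thin, every restricted maximizer of $\ell_A$ lies in a compact set $\mathcal K(R)$ of parameters, independent of $A$ and of the outliers. Moreover, each of its covariance matrices has an eigenvalue smaller than $w^2$.*

PROOF.- Let $w\ge2$. The constants below do not depend on $w$.

There is a unit vector $v$ whose inner products with the $k+1$ unit normals of the slabs all have modulus at least a positive constant depending only on $d,k$. Let $\gamma_W$ be the density of $N(0,I+W^2vv^T)$. For a suitable $C_0\ge1$ and every $W\ge C_0w$,

$$\int_{A^c}\gamma_W\ge\tfrac12,\qquad\frac1{CW}\le\gamma_W(x)\le\frac CW\quad\text{for }\|x\|\le R.\tag{11}$$

Let $\theta$ be a restricted maximizer. Comparing it with $k$ equally weighted copies of $\gamma_{C_0w}$ gives $H(\theta)\ge-C\log w$. Once $w$ has been fixed, Lemma 6.2 will provide $\mathcal K(R)$.

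Suppose now that $\Sigma_1\succeq w^2I$. By Lemma 6.2, $\|x^{(1)}-\mu_1\|_{\Sigma_1}\le C\sqrt{\log w}$. This norm changes by at most $2R/w$ when $x^{(1)}$ is replaced by another point of the ball of radius $R$. Hence $a_1$ varies by a factor at most $C$ on that ball. Since $d\ge2$, we also have $a_1\le w^{-d}\le w^{-2}$. Thus, for large $w$,

$$W:=a_1(x^{(1)})^{-2/3}\ge w^{4/3}\ge C_0w.$$

Define

$$b_1=\gamma_W,\qquad b_i(x)=a_i(x)^{2/3}e^{-\|x\|^2}\quad(i\ge2).$$

Each $b_i$ is a positive multiple of a normal density. On the ball of radius $R$, it is within a factor $C$ of $a_i^{2/3}$. By Hölder's inequality, $\int b_i\le C$.

Apply Lemma 6.3 to the observations in $B$, with $\nu=uN$, and normalize $\sum_ie^{y_i}b_i$ to have integral one. The resulting mixture $\theta'$ satisfies (1). It has $f_{\theta'}\ge f_\theta^{2/3}/C$ at the observations in $A$, and $P_{\theta'}(A^c)\ge1/C$ by (11). By maximality,

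$$H(\theta)\ge n\ell_A(\theta)\ge n\ell_A(\theta')\ge\tfrac23H(\theta)-C.$$

Hence $H(\theta)\ge-3C$. Lemma 6.2 now bounds $\|\Sigma_1\|$ independently of $w$, which contradicts $\Sigma_1\succeq w^2I$ when $w$ is large. The same argument applies to every component. •

PROOF OF THEOREM 4.3.- The first window $B$ is $w(R)$-thin for every $R\ge R_0$. Suppose that a window is $w(R)$-thin and its observations have norm at most $R$. By Lemma 6.4, the next window is again $w(R)$-thin, with one slab covering $B$ and one covering each ellipsoid. It also lies in a centred ball of some radius $\Psi(R)>R$, determined by $\mathcal K(R)$.

Put $R_{j+1}=\Psi(R_j)$. One of the $n+1$ shells $\{R_j<\|x\|\le R_{j+1}\}$, $j=0,\dots,n$, contains no observation. Fix such a $j$. By induction, every window is $w(R_j)$-thin and lies in the ball of radius $R_{j+1}$, so its observations have norm at most $R_j$. All the iterates therefore belong to $\mathcal K(R_j)$, and so to the fixed compact set $\mathcal K(R_0)\cup\dots\cup\mathcal K(R_n)$. •

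PROOF OF THEOREM 4.4.- Consider a window $A=[-L_m,L_m]$, with $a=P(A)$, and a maximizer $G=N(\mu,\sigma^2)$. Put $t=L_m/\sigma$, $y=\mu/\sigma$ and $\varphi_\pm=\varphi(t\pm y)$, where $\varphi$ is the standard normal density. Let $\gamma=(1-a)/G(A^c)$.

Apply (7) to $(x-\mu)/\sigma$ and to its square. Since $\bar x_A=0$, the two equations reduce to

$$ay=\gamma(\varphi_--\varphi_+),\qquad a(1-S_A/\sigma^2)=\gamma t(\varphi_-+\varphi_+).$$

If $y\ne0$, they imply

$$a|y|=\gamma(\varphi_-+\varphi_+)\tanh(t|y|)\le a|y|(1-S_A/\sigma^2)<a|y|.$$

So $\mu=0$, and $L_{m+1}=\max\{L_1,\sqrt c\,\sigma\}$.

The function $K(z)=\mathbb E[Z^2\mid|Z|>z]$ is continuous and strictly increasing, with $K(0)=1$ and $K(\sqrt c)=\kappa=1/q_1$. Equation (7) gives

$$\sigma^2=\int_Ax^2\,dP+(1-a)\sigma^2K(L_m/\sigma).\tag{12}$$

(a) Define $z\in(0,\sqrt c)$ by $K(z)=1/q$. If $L_m\le L$, then $1-a\ge q$, and (12) forces $L_m/\sigma\le z$. Take $\lambda=\sqrt c/z$.

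(b) By (4), there is $C'\ge1$ such that $L_m\le L$ implies $L_{m+1}\le C'L$. Apply Lemma 6.1 to $\Delta=|X|$, with $X\sim P$, $V_0=C'L$ and $\epsilon=(1-q\kappa)/c$.

Suppose that $L<L_m\le V$ and $\sqrt c\,\sigma>V$. Then $1-a\le q$ and $K(L_m/\sigma)\le\kappa$. By (12), $(1-q\kappa)\sigma^2\le V^2\psi(V)$, so $c\sigma^2\le V^2$, a contradiction. Hence $L_m\le V$ always implies $L_{m+1}\le V$. •

PROOF OF THEOREM 4.5.- (a) Let $(J,X)$ be a component label and an observation drawn from $\theta$. The vector $Z=\Sigma_J^{-1/2}(X-\mu_J)$ is standard normal. Put $h=Z_1Z_2$, and write $h_i(x)$ for its value when $J=i$ and $X=x$.

Tilting the law of $(J,X)$ by $e^{sh}$, for small $|s|$, gives a smooth curve of normal mixtures through $\theta$. Along it, $\ell_A$ equals

$$\int_A\log\sum_i\pi_ig_{\phi_i}e^{sh_i}\,dP+P(A^c)\log\mathbb E[e^{sh};X\notin A]-\log\mathbb Ee^{sh}.$$

The first term is convex in $s$, and $\operatorname{Var}h=1$. The second-order condition for a maximum, an instance of the missing information principle [9], therefore gives

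$$q\operatorname{Var}(h\mid X\notin A)\le1.\tag{13}$$

By rotational invariance and (2), $\operatorname{Var}(h\mid\|Z\|^2>c)=1/q_2$.

Let $D$ be the left side of (5). It is the probability of the symmetric difference of the events $\{X\notin A\}$ and $\{\|Z\|^2>c\}$. By the Cauchy–Schwarz inequality, the integrals of $1$, $h$ and $h^2$ over these two events differ by at most $3\sqrt D$. If $D$ is smaller than a suitable $\delta(d,\alpha,q)$, the conditional variance in (13) exceeds $1/q$, a contradiction.

(b) Take $\theta=(0,I)$ and $A=E(\theta)$. Let $P$ put mass $q$ outside $A$ and mass $1-q$ uniformly on the centred sphere of squared radius $(d-q\kappa)/(1-q)$. This number is positive because $q<q_1$. It decreases in $q$, and at $q=\alpha$ it equals $\mathbb E[\|Z\|^2\mid\|Z\|^2\le c]<c$. The sphere thus lies in $A$, and (7) holds.

By (6), the Hessian in natural parameters is

$$h\mapsto q\operatorname{Var}(h\mid A^c)-\operatorname{Var}h.$$

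Linear functions, traceless quadratic forms and $\|x\|^2$ are mutually uncorrelated under both laws. On the first two classes, conditioning multiplies the variance by $1/q_1$ and $1/q_2$ respectively. For the third, integration by parts in the $\chi^2_d$ density gives

$$\operatorname{Var}(\|Z\|^2\mid A^c)=2\kappa-(\kappa-c)(\kappa-d)\le2\kappa=\operatorname{Var}(\|Z\|^2)/q_1.$$

Since $q<q_2<q_1$, the Hessian is negative definite. •

PROOF OF COROLLARY 4.6.- (a) By (5), the law $G_{\theta^{m+1}}$ gives mass at least $\delta$ to $E(\theta^m)\triangle E(\theta^{m+1})$. By affine invariance, take $\theta^{m+1}=(0,I)$. If a normal law tends to $N(0,I)$ in total variation, its parameters converge, and the mass of this symmetric difference tends to zero. This gives the uniform lower bound.

(b) Suppose that $\theta^m\to\theta$ and that (1) is strict at $\theta$. For large $m$, $\theta^m$ is an unrestricted local maximizer of $\ell_{A_m}$, so (5) applies. The boundaries of ellipsoids are null sets, and $E_i(\theta)\subset A(\theta)$. Letting $m\to\infty$ gives $\sum_i\pi_iG_{\phi_i}(A(\theta)\setminus E_i(\theta))\ge\delta$. •
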